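# The Price of Preconditioning in Non-convex Optimization with Non-uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quasi-Newton methods are usually analyzed through a single property of the Hessian inverse approximation: a bound $\kappa$ on its condition number. Under averaged $(L_0,L_1)$-smoothness, Sun and Wei obtained the sample complexity $O(\kappa^2\epsilon^{-3})$. We determine how much of this dependence on $\kappa$ is unavoidable. For methods that move in the span of preconditioned stochastic gradients, the worst-case complexity at high accuracy is

$$\Theta\left(\frac{(L_0+L_1\epsilon)\Delta}{\epsilon^2}\left(\kappa^{3/4}+\kappa^{3/2}\min\left\{\frac{\sigma}{\epsilon},\frac{\sigma^2}{\epsilon^2}\right\}\right)\right),$$

where $\Delta$ is the initial gap and $\sigma^2$ is the variance of the gradient oracle. In particular, with exact gradients the price is $\kappa^{3/4}$. This lies strictly between the factor $\kappa$ in the analysis of gradient descent and the factor $\sqrt\kappa$ of convex acceleration. Momentum attains it without convexity or higher-order smoothness.

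## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}F(x),$$

where $F$ may be non-convex and is accessed through unbiased gradient estimates $g(x;\xi)$. The main example is $F(x)=\mathbb E\,l(x;\xi)$ with $g=\nabla l$. A stochastic quasi-Newton (SQN) method forms an estimate $v_k$ of the gradient and takes the step

$$x_{k+1}=x_k-\eta_kH_kv_k,\qquad \lambda_mI\preceq H_k\preceq\lambda_MI.\tag{1}$$

Sun and Wei [16] analyzed (1) under $(L_0,L_1)$-smoothness, where the curvature may grow with the gradient norm. Their bound is $O(\kappa^2\epsilon^{-3})$ with $\kappa=\lambda_M/\lambda_m$, and they design an L-BFGS update specifically to control $\kappa$. The exponent of $\epsilon$ is optimal [1]. However, their estimate of $\kappa$ is exponential in the memory size, so the exponent of $\kappa$ matters as well.

This suggests a question. *If a method must move along preconditioned gradients, what does an ill-conditioned preconditioner cost, and how much of that cost can stepsizes, momentum and variance reduction recover?*

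For convex problems, momentum reduces the cost from $\kappa$ to $\sqrt\kappa$. For smooth non-convex problems gradient descent is already optimal when $\kappa=1$ [3], so one might expect momentum to recover nothing. The answer lies between the two.

### 1.1 Related work

**SQN and preconditioned methods.** Framework (1) was analyzed for non-convex objectives in [17]. It was combined with the Spider estimator [8] in [20], and with clipping in [16]. For smooth sums of $n$ functions, Sadiev et al. [15] obtain $O(n+\kappa\sqrt n\,\epsilon^{-2})$, which includes the usual $O(\kappa\epsilon^{-2})$ bound for exact gradients. Normalized steps with stochastic preconditioners are studied in [9]. We know of no earlier bound below $\kappa\epsilon^{-2}$, and of no matching lower bound in $\kappa$.

**Non-uniform smoothness and lower bounds.** The notion of $(L_0,L_1)$-smoothness comes from [18], and rates of order $\epsilon^{-3}$ were proved in [4, 14]. Without preconditioning, Liang and Luo [13] identified $L_0+L_1\epsilon$ as the right smoothness parameter under bounded variance. Our lower bound uses the zero-chain technique and the long convex links of Carmon et al. [3], together with the Bernoulli noise of Arjevani et al. [1]. A two-level chain for nonsmooth objectives appears in [11]. The chain needed here is different, as Section 4 explains.

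**Momentum in non-convex optimization.** Algorithm 2 uses the Poisson clock of Even et al. [7] and an energy function of the kind used by Hermant et al. [10]. Their acceleration result, like that of the restarted method [12], assumes a Lipschitz Hessian. Accumulating gradients within a small ball is an idea of online-to-non-convex conversion [5], and the identity for exponential step lengths appears in [19]. We apply these tools to the dependence on $\kappa$.

### 1.2 Our contributions

(1) We show that clipping the preconditioned step reduces $\kappa^2$ to $\kappa^{3/2}$ for arbitrary matrices $H_k$. (2) We give a momentum method whose cost with exact gradients is $O(\kappa^{3/4}\epsilon^{-2})$. It keeps each matrix for about $\kappa^{1/4}$ steps. (3) Our main result is a lower bound that matches these methods at every noise level, with no logarithmic gap. Table 1 gives a comparison.

**Table 1.** Dependence on $\kappa$ and $\epsilon$.

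| Reference | Matrices | Exact gradients | Fixed $\sigma>0$ |
|---|---|---|---|
| Sadiev et al. [15], $L_1=0$ | changing | $O(\kappa\epsilon^{-2})$ | – |
| Sun and Wei [16] | changing | – | $O(\kappa^2\epsilon^{-3})$ |
| Theorem 3.1 | changing | $O(\kappa\epsilon^{-2})$ | $O(\kappa^{3/2}\epsilon^{-3})$ |
| Theorem 3.3 | fixed within epochs | $O(\kappa^{3/4}\epsilon^{-2})$ | $O(\kappa^{3/2}\epsilon^{-4})$ |
| Theorem 4.1 | fixed | $\Omega(\kappa^{3/4}\epsilon^{-2})$ | $\Omega(\kappa^{3/2}\epsilon^{-3})$ |

## 2 Preliminaries

### 2.1 Optimality condition

The function $F$ is differentiable and $F(x_0)-\inf F\le\Delta$. A random output $\tilde x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(\tilde x)\|\le\epsilon$. Complexity means the expected number of samples. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

### 2.2 Noise and $(L_0,L_1)$-smoothness

**Assumption 2.1.** For all $x$, we have $\mathbb Eg(x;\xi)=\nabla F(x)$ and $\mathbb E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

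**Assumption 2.2.** There are $L_0,L_1\ge0$, not both zero, such that whenever $L_1\|x-y\|\le1$,

$$\mathbb E\|g(x;\xi)-g(y;\xi)\|^2\le(L_0+L_1\|\nabla F(x)\|)^2\|x-y\|^2.$$

Sun and Wei require this inequality for all $x,y$, so our upper bounds cover their setting. By Jensen's inequality, $\nabla F$ satisfies the same local Lipschitz bound. Hence, for $L_1\|x-y\|\le1$,

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12(L_0+L_1\|\nabla F(x)\|)\|y-x\|^2.\tag{2}$$

Throughout we write

$$L=L_0+L_1\epsilon,\qquad M=L\Delta/\epsilon^2,\qquad\tau=\sigma/\epsilon.$$

The average of $g(x;\xi)$ over a batch $\mathcal S$ of fresh independent samples is denoted by $g(x;\mathcal S)$.

### 2.3 Preconditioned methods

We absorb $\lambda_m$ into the stepsize and call a symmetric matrix $H$ *admissible* if $I\preceq H\preceq\kappa I$. Let $\langle u,v\rangle_H=u^THv$, with norm $\|\cdot\|_H$. Then

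$$\|v\|\le\|v\|_H\le\sqrt\kappa\|v\|,\qquad\|Hv\|\le\sqrt\kappa\|v\|_H.\tag{3}$$

**Definition 2.3.** An *$H$-span method* proceeds in rounds. In each round it takes one sample $\xi$ and evaluates $g(\cdot;\xi)$ at finitely many points of

$$x_0+\operatorname{span}\{Hg:\ g\text{ was returned in an earlier round}\}.$$

Each sample is used in at most two rounds, and the output lies in the final such affine space. The coefficients are unrestricted and may be chosen with full knowledge of $F$ and $H$.

This class contains (1) with $H_k=H$, for any stepsizes and any mini-batch, momentum or Spider estimator. It also contains BFGS and L-BFGS initialized with multiples of $H$. The second use of a sample allows curvature pairs to be formed as in [16, 17].

## 3 Clipped Methods with Optimal Dependence on $\kappa$

### 3.1 Large noise: clipping the preconditioned step

Algorithm 1 keeps the estimator of [16]. It prescribes the length of the actual step, rather than bounding that length through $\lambda_M\|v_k\|$.

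> **Algorithm 1: SQN with clipped step length**
>
> Set $\delta=\epsilon/(50\sqrt\kappa)$, $r=\lceil\max\{1,\sigma/\delta\}\rceil$ and $P=\max\{\Delta/\delta,\ r\delta/L\}$.
>
> For $k=0,1,\dots$, while $\sum_{j<k}\rho_j<P$:
> 1. If $r$ divides $k$, set $v_k=g(x_k;\mathcal S)$ with $|\mathcal S|=r^2$. Otherwise set $v_k=v_{k-1}+g(x_k;\mathcal S)-g(x_{k-1};\mathcal S)$ with $|\mathcal S|=r$.
> 2. Choose an admissible $H_k$ and set $\rho_k=\delta/(L+L_1\|v_k\|)$.
> 3. Set $x_{k+1}=x_k-\rho_kH_kv_k/\|H_kv_k\|$, with no move if $v_k=0$.
>
> Output $x_k$ with probability proportional to $\rho_k$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $M\ge\max\{1,\tau\}$. Then Algorithm 1 returns an $\epsilon$-stationary point with complexity $O(M(\kappa+\kappa^{3/2}\tau))$. The matrix $H_k$ may depend on all samples drawn so far.*

**Remark 3.2.** The analysis in [16] requires $H_k$ not to depend on the current batch, and its accuracy bound contains a factor $e^{(L_1/L_0)^2}$. Neither is needed here. The exponent $3/2$ is what [15] suggests if $n$ is replaced by a batch size of order $\kappa\tau^2$. The main point is that this exponent is optimal.

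### 3.2 Small noise: momentum with a frozen matrix

Suppose first that gradients are exact and of size about $\epsilon$. Within a ball of radius about $\epsilon/L$, they all have a component of order $\epsilon$ in one common direction. The sum $m$ of $n$ such gradients therefore has $\|m\|_H\gtrsim n\epsilon$.

With stepsize $1/(\kappa L)$, undamped momentum then carries kinetic energy $n^2\epsilon^2/(\kappa L)$, which must have come from a decrease in $F$. This is $n$ times the decrease guaranteed by $n$ gradient steps. By (3), the distance traveled is at most of order $n^2\epsilon/(\sqrt\kappa L)$. The argument therefore remains valid up to $n\approx\kappa^{1/4}$.

> **Algorithm 2: Clipped momentum with a Poisson clock**
>
> Set $n=\lceil\kappa^{1/4}+10^6\kappa\tau^2\rceil$ and $J=\lceil2\cdot10^4\sqrt\kappa M\rceil$.
>
> For epochs $j=0,\dots,J-1$:
> 1. Set $\gamma=\|g(x_j;\mathcal S)\|$ with $|\mathcal S|=n$. If $\gamma<\epsilon/4$, set $x_{j+1}=x_j$ and go to the next epoch.
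> 2. Choose an admissible $H$. Set $\ell=L+L_1\gamma$, $\beta=24n^2\sqrt\kappa\,\ell$ and $(x,m,t)=(x_j,0,0)$.
> 3. While $\|m\|_H<n\gamma$:
>    - *Drift.* Draw $\theta\sim\mathrm{Exp}(1)$. Set $x\leftarrow x-\min\{\theta,n-t\}Hm/\beta$ and $t\leftarrow t+\theta$. If $t\ge n$, leave the loop.
>    - *Jump.* Draw a fresh $g=g(x;\xi)$ and put $v=\min\{1,4n^2\gamma/\|g\|_H\}\,g$. Set $x\leftarrow x-Hv/\beta$ and $m\leftarrow m+v$.
> 4. Set $x_{j+1}=x$.
>
> Output a uniformly chosen point of $x_0,\dots,x_{J-1}$.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold and $M\ge1$. Then Algorithm 2 returns an $\epsilon$-stationary point with complexity $O(M(\kappa^{3/4}+\kappa^{3/2}\tau^2))$.*

With a constant matrix $H$, both algorithms are $H$-span methods. They evaluate each sample at no more than two points, so their bounds also count gradient evaluations.

## 4 Matching Lower Bounds

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $\kappa\ge81$, and let $L_0,L_1,\Delta,\sigma,\epsilon$ satisfy $M\ge C\sqrt\kappa\max\{1,\tau\}$. Then, in some finite dimension, there are an admissible $H$ and an instance $(F,g)$ with gap at most $\Delta$, satisfying Assumptions 2.1 and 2.2, on which every $H$-span method with $\epsilon$-stationary output has complexity*

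$$\Omega\Big(M\big(\kappa^{3/4}+\kappa^{3/2}\min\{\tau,\tau^2\}\big)\Big).$$

*If $L_1\epsilon\le L_0$, the inequality in Assumption 2.2 holds on this instance for all $x,y$.*

When $L_0>0$, the condition on $M$ holds for all sufficiently small $\epsilon$. Using Theorem 3.3 for $\tau\le1$ and Theorem 3.1 for $\tau\ge1$ answers our question.

**Corollary 4.2.** *In the range of Theorem 4.1, the optimal complexity of $H$-span methods, in the worst case over instances and admissible $H$, is $\Theta\big(M(\kappa^{3/4}+\kappa^{3/2}\min\{\tau,\tau^2\})\big)$.*

The hard instance has a subspace that preconditioned gradients never leave. Along this subspace, $F$ is a long chain with slopes reduced by a factor of order $\sqrt\kappa$. The gradient stays large because of its component normal to the subspace.

The difficulty is that the normal component must not be too large anywhere, since a normal step would then reduce $F$ by more than $\Delta$. In the chain of [3], a constant fraction of the $T$ links can be active at once. This gives gradients of order $\sqrt T$, which would cancel the gain. We construct a chain whose relevant gradient component has norm between $1/4$ and $5T^{1/4}$.

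The next result shows that some persistence of the matrix is needed to improve on $\kappa$.

**Proposition 4.3.** *Let $\sigma=0$, and let $\kappa$ and $M$ exceed a universal constant. There are an instance and a field of admissible matrices $H(x)$ such that every sequence with*

$$x_{k+1}\in x_0+\operatorname{span}\{H(x_j)\nabla F(x_j):j\le k\}$$

*needs $\Omega(\kappa M)$ steps to reach $\|\nabla F(x_k)\|\le\epsilon$.*

**Remark 4.4 (Scope).** The lower bounds concern the worst admissible matrices, as does the general framework of [16]. They do not assert that a particular L-BFGS rule produces such matrices. Also, the noisy instance uses a general stochastic oracle, as allowed in [1]: the field $g(\cdot;\xi)$ need not be the gradient of a loss. We leave open whether the noise term stays optimal under that additional restriction. The term $\kappa^{3/4}$ uses exact gradients and is unaffected.

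## 5 Conclusion

We determined the worst-case cost of moving along preconditioned gradients under $(L_0,L_1)$-smoothness. Relative to the unpreconditioned rates, it is $\kappa^{3/2}$ when the noise exceeds the target accuracy, and $\kappa^{3/4}$ with exact gradients. In the first regime the matrix may change at every step at no further cost. In the second, keeping it for a short epoch lets momentum recover a factor $\kappa^{1/4}$, and no span method recovers more.

## A Proof of Theorem 3.1

Let $e_k=v_k-\nabla F(x_k)$ and $\bar\rho=\delta/L$. Since $L_1\rho_k\le\delta/\epsilon\le1/50$, Assumption 2.2 applies to every step, and

$$\rho_k(L_0+L_1\|\nabla F(x_k)\|)\le\delta+\|e_k\|/50.\tag{4}$$

**Estimation error.** Call the $r$ steps beginning with a large batch an epoch. Condition on the history before an epoch, and imagine that the epoch is completed even if the algorithm stops. Its first error has second moment at most $\sigma^2/r^2\le\delta^2$. Later increments are conditionally centered, so (4) gives

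$$\mathbb E\|e_{k+1}\|^2\le\Big(1+\frac{2}{2500r}\Big)\mathbb E\|e_k\|^2+\frac{2\delta^2}{r}.$$

Thus $\mathbb E\|e_k\|^2\le3\exp(2/2500)\delta^2\le4\delta^2$ throughout the epoch.

**Descent.** By (3), $\langle v_k,H_kv_k\rangle\ge\|v_k\|\|H_kv_k\|/\sqrt\kappa$. Together with (2) and (4), this gives the pathwise bound

$$F(x_{k+1})\le F(x_k)-\rho_k\|v_k\|/\sqrt\kappa+\rho_k\delta/2+2\bar\rho\|e_k\|.\tag{5}$$

**Summation.** Let $N$ be the number of steps, truncated for now at a deterministic integer. Put

$$A=\sum_{k<N}\rho_k\|v_k\|,\qquad B=\bar\rho\sum_{k<N}\|e_k\|.$$

We have $\sum_{k<N}\rho_k\le P+\bar\rho\le2P$ and $\bar\rho\le\rho_k(1+\|v_k\|/\epsilon)$. Hence $\bar\rho N\le2P+A/\epsilon$. Whether an epoch starts is determined by the earlier history, so

$$\mathbb EB\le2\delta\bar\rho(\mathbb EN+r)\le2\delta(3P+\mathbb EA/\epsilon).$$

Summing (5) and using $\Delta\le\delta P$ gives $A\le\sqrt\kappa(2\delta P+2B)$. In particular $\mathbb EA$ is finite, and

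$$\mathbb EA\le(14\epsilon P+4\mathbb EA)/50,\qquad\text{so}\qquad\mathbb EA\le\epsilon P/3.$$

Remove the truncation by monotone convergence. Then $\mathbb EN\le3P/\bar\rho=3\max\{2500\kappa M,r\}$, and

$$\mathbb E\|\nabla F(\tilde x)\|\le\mathbb E(A+B)/P\le\epsilon/3+7\delta\le\epsilon.$$

Each epoch uses at most $2r^2$ samples and $N\ge r$, so at most $4rN$ samples are used. Since $r=O(1+\sqrt\kappa\tau)=O(\kappa M)$, the claim follows. ∎

## B Proof of Theorem 3.3

Fix an epoch. Put $\gamma_*=\|\nabla F(x_j)\|$, $D=|\gamma-\gamma_*|$ and $\mu=\epsilon/(10^4\sqrt\kappa L)$.

Suppose the epoch is not skipped. By (3), its drifts have total length at most $n^2\sqrt\kappa\gamma/\beta$. At any time its jumps sum to $-Hm/\beta$, and $\|m\|_H\le5n^2\gamma$. Therefore the whole epoch stays in the ball

$$\|x-x_j\|\le\varrho:=\gamma/(4\ell),\qquad\text{where }L_1\varrho\le1/4.\tag{6}$$

**Lemma B.1.** *Condition on the history through step 2 of the epoch. If $\gamma\ge\epsilon/4$ and $D\le\gamma/4$, then $\mathbb EF(x_{j+1})\le F(x_j)-\mu\gamma$.*

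*Proof.* On the ball (6) we have $\|\nabla F(x)-\nabla F(x_j)\|\le5\gamma/16$. With $w=\nabla F(x_j)/\gamma_*$, it follows that

$$\|\nabla F(x)\|\le2\gamma,\qquad\langle w,\nabla F(x)\rangle\ge7\gamma/16.$$

Thus $\nabla F$ is $2\ell$-Lipschitz on the ball. The choice of $n$ gives

$$\|\nabla F(x)\|_H\le2n^2\gamma,\qquad\beta\ge2\kappa\ell,\qquad\kappa\sigma^2\le16n\gamma^2/10^6.$$

Consider a jump from a point $y$, and let $e=v-\nabla F(y)$. Clipping is the $H$-projection onto a ball containing $\nabla F(y)$. Using also $(t-a)_+\le t^2/(4a)$, we obtain, conditionally on the past,

$$\mathbb E\|e\|_H^2\le\kappa\sigma^2,\qquad
\|\mathbb Ee\|_H\le\mathbb E\big(\|g-\nabla F(y)\|_H-2n^2\gamma\big)_+\le\frac{\kappa\sigma^2}{8n^2\gamma}.\tag{7}$$

In particular $\langle w,\mathbb Ev\rangle\ge\gamma/3$.

Define the energy $\mathcal E=F(x)+\|m\|_H^2/(2\beta)$, and consider one pass through the inner loop. For $h(\theta)=F(x-\theta Hm/\beta)$,

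$$\mathbb Eh(\min\{\theta,n-t\})-h(0)=\int_0^{n-t}\exp(-\theta)h'(\theta)\,d\theta=\mathbb E\big[h'(\theta)\mathbf 1_{\theta<n-t}\big].$$

So, in expectation, the drift contributes $-\langle\nabla F(y),m\rangle_H/\beta$ for each jump. Since $\beta\ge2\kappa\ell$, the jump itself changes $\mathcal E$ by at most

$$\big(-\langle\nabla F(y),v\rangle_H+\|v\|_H^2+\langle m,v\rangle_H\big)/\beta.$$

The two contributions add up to $(\langle m+\nabla F(y),e\rangle_H+\|e\|_H^2)/\beta$. By (7) and $\|m+\nabla F(y)\|_H\le3n^2\gamma$, this has conditional expectation at most $2\kappa\sigma^2/\beta$.

Let $q$ be the probability that the clock reaches $n$. The expected number of jumps equals the expected duration of the epoch, which lies in $[qn,n]$. The energy and the momentum are bounded, so optional stopping gives, for the final $m$,

$$\mathbb EF(x_{j+1})\le F(x_j)+\frac{2n\kappa\sigma^2-\frac12\mathbb E\|m\|_H^2}{\beta},\qquad\mathbb E\langle w,m\rangle\ge\frac{qn\gamma}{3}.$$

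If the clock does not reach $n$, then $\|m\|_H\ge n\gamma$. Hence

$$\mathbb E\|m\|_H\ge\max\{q/3,1-q\}\,n\gamma\ge n\gamma/4.$$

The expected decrease is therefore at least $n^2\gamma^2/(64\beta)=\gamma^2/(1536\sqrt\kappa\ell)$. Finally, $\ell\le5L\gamma/\epsilon$. ∎

*Proof of Theorem 3.3.* If the epoch is not skipped and $D>\gamma/4$, then $\gamma<4D$ and $\gamma_*<5D$. By (2) and (6), $F$ increases by at most

$$\varrho\big(\gamma_*+(\gamma+\gamma_*)/8\big)\le7D^2/L.$$

In this case, in the case of Lemma B.1, and when the epoch is skipped, the conditional expected decrease is at least

$$\mu(\gamma-\epsilon/4-4D)-7D^2/L\ \ge\ \mu(\gamma_*-\epsilon/4-5D)-7D^2/L.$$

Since $\mathbb ED^2\le\sigma^2/n\le\epsilon^2/(10^6\kappa)$, we get

$$\mathbb E[F(x_j)-F(x_{j+1})]\ge\mu\big(\mathbb E\|\nabla F(x_j)\|-\epsilon/2\big).$$

Summing over $J\ge2\Delta/(\mu\epsilon)$ epochs proves $\epsilon$-stationarity. The expected number of samples is at most $2nJ$. ∎

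## C Proofs of Theorem 4.1 and Proposition 4.3

### C.1 A chain with a controlled gradient component

For $0\le k\le T$, let

$$W_k=\{(a,b)\in\mathbb R^T\times\mathbb R^T:\ a_i=0\text{ for }i>k+1,\ \ b_i=0\text{ for }i>k\}.$$

**Lemma C.1.** *For each integer $T\ge1$ there is a function $f(a,b)$ such that, with $s=\nabla_af+\nabla_bf$:*

1. *$\nabla f$ is $O(1)$-Lipschitz, $\|\nabla f\|=O(\sqrt T)$, and $\|s\|\le5T^{1/4}$;*
2. *$f(0)\le0$ and $f(a,b)\ge-2T-\|a-b\|_1$;*
3. *for $k<T$, we have $\nabla f(W_k)\subseteq W_k$, and $\|s\|\ge1/4$ on $W_k$.*

*Proof.* **Construction.** Let $\Gamma=T^{1/4}$ and $h_c(t)=\int_0^t\min\{t',c\}\,dt'$. Write $b_{>j}$ for $b$ with its first $j$ entries set to zero, and $b^+$ for the positive part. With $a_{T+1}=0$, define for $0\le j\le T$

$$\psi_j(b)=h_\Gamma(\|b_{>j}^+\|)+\sum_{i>j}h_{1/\Gamma}(b_i^+),\qquad
\phi_j(a,b)=j+\sum_{i\le j+1}a_i-\sum_{i\le j}b_i+\psi_j(b).$$

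The gradients of the two terms of $\psi_j$ are projections onto convex sets, and each has norm at most $\Gamma$. So $\nabla\psi_j$ is $2$-Lipschitz and bounded by $2\Gamma$. It is nonnegative and supported within the support of $b$. Also $0\le\psi_j(b)\le\|b_{>j}\|^2$.

Let $\pi$ be the distance to the nonnegative orthant of $\mathbb R^{2T}$, and set

$$f_0=\max_{0\le j\le T}(-\phi_j)+\pi,\qquad f(x)=\min_y\{f_0(y)+2\|x-y\|^2\}.$$

The function $f_0+\|\cdot\|^2$ is convex. By the standard properties of the Moreau envelope (see [6]), the minimizer $\hat x$ is unique and $2$-Lipschitz in $x$, and

$$\nabla f(x)=4(x-\hat x)\in\partial f_0(\hat x)=-\operatorname{conv}\{\nabla\phi_j(\hat x):j\text{ active}\}+\partial\pi(\hat x).\tag{8}$$

Subgradients of $\pi$ are nonpositive and have norm at most one, with equality outside the orthant. Moreover,

$$v_j:=\nabla_a\phi_j+\nabla_b\phi_j=\mathbf e_{j+1}+\nabla\psi_j\ge0\quad(j<T),\qquad v_T=0.$$

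Part 1 follows from (8). For part 2, note that $f(0)\le f_0(0)=0$. Also $f_0\ge-\phi_T$, and $\phi_T$ is affine with $\|\nabla\phi_T\|^2=2T$. Hence $f\ge-\phi_T-T/4$.

**Invariance.** At $y\in W_k$ we have $\phi_j=\phi_k+j-k$ for $j>k$. Thus only indices $j\le k$ are active, and their gradients lie in $W_k$. The set $\partial\pi(y)$ is closed under zeroing coordinates at which $y$ vanishes. Consequently, projection onto $W_k$ maps $\partial f_0(y)$ into itself.

For $x\in W_k$, the minimizer of $f_0(y)+2\|x-y\|^2$ over $W_k$ therefore satisfies the unconstrained optimality condition. So $\hat x\in W_k$ and $\nabla f(x)\in W_k$.

**Lower bound on $s$.** Let $x\in W_k$ and $\hat x=(a,b)$. By (8), $-s(x)$ is a convex combination of active vectors $v_j$ with $j<T$, plus a nonnegative vector coming from $\pi$. If $\hat x$ is outside the orthant, the latter vector has norm at least one, and we are done.

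Assume now that $a,b\ge0$. Put $r_j=\|b_{>j}\|$ and $I_j=\{i>j:b_i\ge1/\Gamma\}$. We partition the active indices into classes $\mathcal C$. In each class, all $v_j$ dominate a common nonnegative vector of norm at least $\mu_{\mathcal C}$. Below, $j^*$ is the largest index in the class.

- Each index with $r_j<1$ forms its own class, with $\mu_{\mathcal C}=1$. If $j$ and $j+m$ are two such indices, then $0=\phi_{j+m}-\phi_j\ge m-\sqrt m-1$. Hence $m\le2$, and there are at most three such classes.
- The indices with $1\le r_j<2\Gamma$ form one class. Here $v_j\ge b_{>j^*}/2$, so $\mu_{\mathcal C}=1/2$.
- The indices with $r_j\ge2\Gamma$ and $|I_j|\ge\Gamma^2$ form one class. Here $v_j\ge\Gamma^{-1}\mathbf 1_{I_{j^*}}$, so $\mu_{\mathcal C}=1$.
- The remaining indices are grouped by the set $I=I_j$. Entries outside $I$ contribute at most $T/\Gamma^2\le r_j^2/4$ to $r_j^2$, so $\|b_I\|\ge r_j/2$. Thus $v_j\ge(\Gamma/2)b_I/\|b_I\|$ and $\mu_{\mathcal C}=\Gamma/2$. These sets are nested and nonempty, with fewer than $\Gamma^2$ elements, so there are at most $\Gamma^2$ such classes.

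Consider a convex combination that gives total weight $\lambda_{\mathcal C}$ to class $\mathcal C$. By nonnegativity and the Cauchy–Schwarz inequality, its squared norm is at least

$$\sum_{\mathcal C}\lambda_{\mathcal C}^2\mu_{\mathcal C}^2\ge\Big(\sum_{\mathcal C}\mu_{\mathcal C}^{-2}\Big)^{-1}\ge\frac1{3+4+1+4}>\frac1{16}.\qquad∎$$

We now join each $a_i$ to $b_i$ by a path of $n\ge1$ edges. Let $u=(u_{i,j})$ for $1\le i\le T$ and $0\le j\le n$, with $a_i=u_{i,0}$ and $b_i=u_{i,n}$. Set $\alpha_0=\alpha_n=1$, and $\alpha_j=\sqrt n$ otherwise. Define

$$E_i(u)=n\sum_{j=1}^n(\alpha_ju_{i,j}-\alpha_{j-1}u_{i,j-1})^2,\qquad G(u)=f(a,b)+\sum_{i=1}^T\sqrt{1+E_i(u)}.$$

Define the linear map $S$ by $(Sz)_{i,j}=z_i/\alpha_j$, so that $\|S\|^2\le3$. Let $U_t$ be the span of the first $t$ coordinates in lexicographic order.

**Lemma C.2.** *The gradient $\nabla G$ is $O(n^2)$-Lipschitz and has norm $O(n\sqrt T)$. Moreover, $G(0)-\inf G\le3T$, $S^T\nabla G=s$, and $\nabla G(U_t)\subseteq U_{t+1}$ for $t<T(n+1)$.*

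*Proof.* The quadratic form $E_i$ satisfies $(a_i-b_i)^2\le E_i\le4n^2\sum_ju_{i,j}^2$. With Lemma C.1, this gives the first three claims. Each $E_i$ is invariant under $u\mapsto u+Sz$, which gives $S^T\nabla G=s$.

Finally, write $t=k(n+1)+j$ with $0\le j\le n$. If $u\in U_t$, then $(a,b)\in W_k$, so the contribution of $\nabla f$ lies in $U_{t+1}$. So does the contribution of each $E_i$, because it couples only consecutive coordinates. ∎

### C.2 Two extension lemmas

The first lemma installs $s$ as a normal derivative. Its proof is the convex-envelope construction for $C^{1,1}$ extensions; compare [2].

**Lemma C.3.** *Let a vector-valued map $s(u)$ be $\Lambda$-Lipschitz with $\|s\|\le B$. There is a function $R(u,z)$ with $2\Lambda$-Lipschitz gradient such that*

$$R(u,0)=0,\qquad\nabla R(u,0)=(0,s(u)),\qquad|R|\le B^2/(4\Lambda),\qquad\|\nabla R\|\le2B.$$

*Proof.* Let $A=B^2/(4\Lambda)$ and

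$$q_y^\pm(u,z)=\langle s(y),z\rangle\pm\Lambda(\|u-y\|^2+\|z\|^2).$$

Then $q_y^+\ge-A$ and $q_y^-\le A$. For all $y,y'$,

$$q_y^+-q_{y'}^-\ge\Lambda\big(\tfrac12\|y-y'\|^2-\|y-y'\|\|z\|+2\|z\|^2\big)\ge0.$$

Thus $R^+=\min\{A,\inf_yq_y^+\}$ dominates $R^-=\max\{-A,\sup_yq_y^-\}$. With $Q=\Lambda\|\cdot\|^2$, the function $R^-+Q$ is convex and $R^+-Q$ is concave. Define $R+Q$ to be the convex envelope of $R^++Q$. Then $R^-\le R\le R^+$.

The second differences of $R^++Q$ with increment $h$ are at most $4\Lambda\|h\|^2$. The envelope inherits this bound: shift every point of a convex combination by $\pm h$. Its second differences are also nonnegative. Hence those of $R$ are at most $2\Lambda\|h\|^2$ in absolute value, and $\nabla R$ is $2\Lambda$-Lipschitz.

The inequalities $q_u^-\le R\le q_u^+$ determine the value and gradient at $(u,0)$. Finally, $\|\nabla R\|^2\le4\Lambda(R-\inf R)\le2B^2$. ∎

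The second lemma produces instances with any prescribed $L_0$ and $L_1$. For a subspace $V$ and a number $M_0\ge1$, call $(F_0,V,M_0)$ a *model* if

$$\nabla F_0\text{ is }O(1)\text{-Lipschitz},\qquad\|\nabla F_0\|=O(\sqrt{M_0}),\qquad F_0(0)-\inf F_0=O(M_0),$$

and $\|\nabla F_0\|\ge1/4$ on $V$.

**Lemma C.4.** *There are $c_0,C_0>0$, depending only on the implicit constants of a model, with the following property. Let $\zeta$ be a $1$-Lipschitz vector field with $\|\zeta\|\le1$. Let $Z$ be a centered real random variable with $\mathbb EZ^2\le c_0\tau^2$. Suppose $M\ge C_0M_0\max\{1,\tau\}$.*

*Then there are $\lambda,\epsilon'>0$ and an instance $(F,g)$ in one more dimension, with $x_0=0$ and gap at most $\Delta$, that satisfies Assumptions 2.1 and 2.2. For $x\in V$,*

$$\|\nabla F(\lambda x,0)\|\ge4\epsilon,\qquad g((\lambda x,0);Z)=\epsilon'(\nabla F_0(x)+Z\zeta(x),0).$$

*If $L_1\epsilon\le L_0$, the inequality in Assumption 2.2 holds globally.*

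*Proof.* We first remove all critical points. For $y=(x,w)$, let $D$ be the distance from $y$ to $V\times\{0\}$, and put

$$\chi(y)=wD^2/(1+D^2),\qquad F_1(y)=F_0(x)+\chi(y).$$

Since $|w|\le D$, the first two derivatives of $\chi$ are bounded by universal constants. Both $\chi$ and $\nabla\chi$ vanish on $V\times\{0\}$, and $\partial_w\chi\ge D^2/(1+D^2)$. Consequently, for a constant $c_1\in(0,1)$,

$$\|\nabla F_1\|\ge\max\{1/4-O(D),\ D^2/(1+D^2)\}\ge c_1\quad\text{everywhere}.$$

Next we restore boundedness from below. Let $t_0=\inf F_0$. Set $\Phi(t)=t$ for $t\ge t_0$, and $\Phi(t)=t_0+M_0(e^{(t-t_0)/M_0}-1)$ otherwise. Define

$$F_2=\Phi(F_1),\qquad\omega=\Phi'(F_1)\in(0,1],\qquad g_2=\omega\,(\nabla F_1+Z(\zeta,0)).$$

Then $g_2$ is unbiased for $\nabla F_2$, the gap of $F_2$ is $O(M_0)$, and $\omega=1$ on $V\times\{0\}$. The function $\log\omega$ is $O(M_0^{-1/2})$-Lipschitz, while $\|\nabla F_1\|=O(\sqrt{M_0})$. Take $c_0=c_1^2/16$. For some constant $C_1\ge1$ and all $\|y-y'\|\le1$, we get

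$$\big(\mathbb E\|g_2(y)-g_2(y')\|^2\big)^{1/2}\le C_1\max\{1,\tau\}\,\omega(y)\|y-y'\|.$$

Finally, set

$$\epsilon'=4\epsilon/c_1,\qquad\lambda=2C_1\max\{1,\tau\}\epsilon'/L,\qquad F(y)=\epsilon'\lambda F_2(y/\lambda),\qquad g(y)=\epsilon'g_2(y/\lambda).$$

The variance is at most $\sigma^2$, and the gap is at most $\Delta$ if $C_0$ is large enough. With $\omega$ evaluated at $y/\lambda$, we have $\|\nabla F(y)\|\ge4\epsilon\omega$. The root-mean-square Lipschitz bound at $y$ is $\omega L/2$, valid up to distance $\lambda$.

If $L_0\ge L/2$, then $\omega L/2\le L_0$, and subdividing segments gives Assumption 2.2 globally. Otherwise $\omega L/2\le L_1\|\nabla F(y)\|$ and $1/L_1\le2\epsilon/L\le\lambda$, so the assumption again holds. ∎

### C.3 Proof of Theorem 4.1

Set

$$K=\sqrt\kappa/9,\qquad M_0=M/(C_0\max\{1,\tau\}),\qquad T=\lceil KM_0\rceil.$$

Taking $C\ge C_0$ ensures $M_0\ge K\ge1$. Hence $T/K$ and $\sqrt T$ are both $O(M_0)$.

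Fix an integer $1\le n\le\sqrt K$. Apply Lemma C.3 to $s=S^T\nabla G$, with a universal $\Lambda$ and $B=5T^{1/4}$. Define

$$F_0(u,z)=G(u)/K+R(u,z),\qquad V=\{(u,0):b_T=0\}.$$

The gradient of $F_0$ is $O(n^2/K+1)$-Lipschitz and has norm $O(n\sqrt T/K+T^{1/4})$. The gap is $O(T/K+\sqrt T)$. Also,

$$\nabla F_0(u,0)=(\nabla G(u)/K,\ S^T\nabla G(u)),$$

which has norm at least $1/4$ on $V$ by Lemma C.1. So $(F_0,V,M_0)$ is a model with universal constants.

**The preconditioner.** Define

$$A(u,z)=(Ku,\ z-KS^Tu),\qquad H=9A^TA.$$

We have $\|A\|\le3K$. Its inverse is $A^{-1}(u,z)=(u/K,\ z+S^Tu)$, so $\|A^{-1}\|\le3$. Thus $H$ is admissible. For every $h$,

$$H(h/K,\ S^Th)=9K(h,0).\tag{9}$$

We extend $H$ by the identity on the extra coordinate of Lemma C.4.

**Exact gradients.** Take $n=\lfloor\sqrt K\rfloor$ and apply Lemma C.4 with $Z=0$. By (9), Lemma C.2 and induction, every point available after $t<T(n+1)$ rounds lies in $U_t\times\{0\}\times\{0\}$. All these points have gradient norm at least $4\epsilon$.

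By Markov's inequality, an $\epsilon$-stationary output has gradient norm below $4\epsilon$ with probability at least $3/4$. Each sample supports at most two rounds. So the complexity is

$$\Omega(Tn)=\Omega\big(\kappa^{3/4}M/\max\{1,\tau\}\big).\tag{10}$$

**Noisy gradients.** Take $n=1$, so that $u=(a,b)$ and $Sz=(z,z)$. For $y=a-b$, put

$$c_i=\frac{y_i}{\sqrt{1+y_i^2}},\qquad\theta_i=(1-\|y_{>i}\|)_+,\qquad\nu_i=\theta_ic_i.$$

Then $\nabla G=\nabla f+(c,-c)$. Considering the first index with $\theta_i>0$ shows that $\sum_{i:\theta_i>0}c_i^2\le2$. For a second point $y'$,

$$|\nu_i-\nu_i'|\le|y_i-y_i'|+\|y-y'\|\big(|c_i|\mathbf 1_{\theta_i>0}+|c_i'|\mathbf 1_{\theta_i'>0}\big).$$

Hence $\|\nu\|\le\sqrt2$, and $\nu$ is $4$-Lipschitz in $y$. We may therefore apply Lemma C.4 with

$$\zeta=\tfrac18(\nu,-\nu,0),\qquad Z=\frac8K\Big(\frac\xi p-1\Big),\qquad\xi\sim\mathrm{Bernoulli}(p),\qquad\frac1p=1+\frac{c_0K^2\tau^2}{64}.$$

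Since $S^T(\nu,-\nu)=0$, on $V$ we have

$$\nabla F_0+Z\zeta=(h/K,\ S^Th),\qquad h=\nabla G+(\xi/p-1)(\nu,-\nu).$$

So (9) applies to every oracle answer.

Let $u\in W_k$ with $k<T$. Then $c_i=0$ for $i>k+1$, and $\theta_{k+1}=1$. By Lemma C.1, $h\in W_k$ if $\xi=0$, and $h\in W_{k+1}$ if $\xi=1$. Leaving $W_{T-1}$ therefore takes at least $T$ rounds with $\xi=1$, and hence at least $T/2$ such samples.

With probability at least $1/2$, fewer than $T/2$ of the first $\lfloor T/(4p)\rfloor$ samples equal one. An $\epsilon$-stationary output must leave $W_{T-1}$ with probability at least $3/4$. Thus, with probability at least $1/4$, the method draws more than $T/(4p)$ samples. Its complexity is at least

$$\frac{T}{16p}=\Omega(K^3M_0\tau^2)=\Omega\big(\kappa^{3/2}M\min\{\tau,\tau^2\}\big).\tag{11}$$

If $\tau\ge1$, then (11) proves the theorem. If $\tau<1$, take the harder of the two instances, using (10) and (11). ∎

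### C.4 Proof of Proposition 4.3

Take $n=1$, $K=\sqrt\kappa/49\ge1$, $M_0=M/C_0\ge1$ and $T=\lceil K^2M_0\rceil$. With $z$ now a scalar, set

$$F_0(u,z)=G(Ku)/K^2+\sin z,\qquad V=\{(u,0):b_T=0\}.$$

This is a model by Lemma C.2, and we apply Lemma C.4 with $Z=0$.

On $V$ we have $\nabla F_0=(h/K,1)$, where $h=\nabla G(Ku)$ satisfies $\|h\|\ge1/(4\sqrt2)$. In the definition of $A$, replace $S$ by the column $h/\|h\|^2$. Then $\|A\|\le7K$ and $\|A^{-1}\|\le7$, so $49A^TA$ is admissible. It maps $(h/K,1)$ to a multiple of $(h,0)$.

Use this matrix at the corresponding point of the rescaled instance, extended by the identity on the extra coordinate. Use $I$ outside $V\times\{0\}$. By Lemma C.2, the iterates stay in $V\times\{0\}$ for all $k<2T$, and there the gradient norm is at least $4\epsilon$. Since $T=\Omega(\kappa M)$, the claim follows. ∎
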